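# Unbiased Estimation under Feedback: Existence and a Gauss–Markov Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaya (2026) removes the bias caused by feedback from errors to later regressors by running least squares on strictly exogenous subsamples. This Divide-and-Conquer (DaC) estimator needs subsamples at least as large as the number of regressors, and its variance diverges as that constraint begins to bind. We ask whether these drawbacks are inherent in unbiasedness. The first is. For any pattern of feedback and any fixed controls, a coefficient has an unbiased estimator, linear or not, if and only if some strictly exogenous subsample identifies it. The second is not. At a stationary Gaussian benchmark with proportionally many regressors, we find the smallest asymptotic variance compatible with exact unbiasedness under all feedback of horizon $h$, and we show that it is attained. The bound stays finite up to the aspect ratio $1/(h+1)$, beyond which unbiased estimators cease to exist. A simple shuffling of the subsamples strictly improves on the DaC estimator.

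## 1 Introduction

When regression errors feed back into later regressors, ordinary least squares (OLS) is biased (Nickell 1981; Stambaugh 1999). Mikusheva and Sølvsten (2025) (henceforth M&S) show that the bias need not vanish if the number of regressors $K$ is proportional to the sample size $T$. For feedback lasting $h$ periods, Alaya (2026) eliminates it by averaging OLS over $h+1$ subsamples of equally spaced observations. This has two costs. It requires $K\le T/(h+1)$, and it inflates the variance. With serially independent Gaussian regressors the inflation factor is about $(T-K)/(T-(h+1)K)$, as in Dobriban and Sheng (2021).

Subsampling is only one way of seeking unbiasedness, and it looks wasteful. It separates observations in both time directions although feedback runs in one. In this paper, we therefore study the class of all estimators that are exactly unbiased under feedback. We determine when it is non-empty and how precise its best member is.

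Existence turns out to be a combinatorial property. An unbiased estimator exists only if OLS on some strictly exogenous subsample is available (Theorem 1). This holds in every sample size, for every feedback pattern, and even if a single known regressor receives all the feedback.

Precision, in contrast, can be improved considerably. We derive a variance bound in terms of the spectral density of the regressors (Theorem 2) and attain it with a signed average of subsample estimators (Theorem 3). We also give a simpler estimator that needs no knowledge of the spectral density and has lower asymptotic variance than DaC (Theorem 4). Unbiasedness is required under all feedback mechanisms, whereas variances are compared at a Gaussian benchmark without feedback. The criterion is thus that of locally best unbiased estimation (Barankin 1949). It measures the premium paid for insurance against feedback.

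Apart from Alaya (2026), the closest work is Mikusheva, Sølvsten, and Jing (2025), who allow general patterns of exclusion restrictions and many fixed controls. Their restrictions are zero correlations, under which they show that no unbiased estimator exists even in a cross-section. Under the stronger restrictions used here, existence depends on the pattern. Chamberlain (2022) and Bonhomme, Dano, and Graham (2025) study moment conditions and efficiency bounds under feedback in panels with many independent units, rather than finite-sample unbiasedness. Lei and Wooldridge (2022) characterise unbiased estimators for a fixed design.

The variance calculations relate to the literature on bagging. For independent observations, LeJeune, Javadi, and Baraniuk (2020) show that averaging OLS over many overlapping subsamples recovers full-sample precision, and Patil, Du, and Kuchibhotla (2023) show that overlapping subsamples outperform disjoint ones. Theorem 4 carries this idea over to spaced subsamples of autocorrelated data. Its sampling rule resembles the within-cluster resampling of Hoffman, Sen, and Weinberg (2001). We also borrow filtered regressors as instruments from M&S, and leave-one-out expansions of the kind used by El Karoui et al. (2013).

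**General notation.** The symbols $c$ and $C$ denote positive constants that may change from line to line. We put $H=h+1$. For a $2\pi$-periodic function $a$, we write $\int a$ for its mean over a period and $\hat a_j=\int a\,e^{-ij\omega}$. All periodic functions below have real Fourier coefficients.

**Matrix notation.** The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The matrix $\mathbf X_I$ consists of the rows of $\mathbf X$ indexed by $I$. The $n\times n$ Toeplitz matrix $\mathbf T_n(a)$ has $(t,s)$ entry $\hat a_{s-t}$. Standard facts used in the proofs are stated in Appendix B.

## 2 Existence of unbiased estimators

Consider the model
$$y_t=x_t'\beta+\varepsilon_t,\qquad t=1,\dots,T,$$
with $T\times K$ design matrix $\mathbf X$. The parameter of interest is $r'\beta$ for a given $r\ne0$. A *feedback pattern* assigns to each $t$ a set $N(t)\subseteq\{1,\dots,T\}\setminus\{t\}$ of observations whose regressors $\varepsilon_t$ may affect. Feedback of *horizon $h$* is the pattern $N(t)=\{s\le T:t<s\le t+h\}$. Other patterns describe panels and networks.

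**Assumption *Feedback*.** *The errors are independent, with mean zero and finite variances. There is a random element $U$, independent of the errors, such that each $x_s$ is a function of $U$ and of those $\varepsilon_t$ for which $s\in N(t)$.*

The linear model $x_t=\tilde x_t+\sum_{l=1}^h\alpha_l\varepsilon_{t-l}$ of M&S and Alaya (2026) is a special case. We call a set of observations $I$ *exogenous* if $N(t)\cap I=\emptyset$ for all $t\in I$.

Let $\mathcal X$ be a set of designs. An estimator $\hat\theta(\mathbf X,y)$ is *unbiased on $\mathcal X$* if its mean exists and equals $r'\beta$ for every $\beta$ and every data generating process (DGP) that satisfies Assumption *Feedback* and keeps $\mathbf X$ in a compact subset of $\mathcal X$. Compactness removes the moment problems of nearly singular designs, and so strengthens our negative results.

**Theorem 1** (Existence)**.** *Fix any feedback pattern. Let $\mathbf X=(\xi,\mathbf Z)$, where $\xi\in\mathbb R^T$ and $\mathbf Z$ is a fixed matrix of controls, and let $r=(1,0,\dots,0)'$.*

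*(i) If the rows of $\mathbf Z_I$ are linearly dependent for some exogenous $I$, then OLS on $I$ is unbiased on $\{(\xi,\mathbf Z):\xi_I\notin\operatorname{col}(\mathbf Z_I)\}$.*

*(ii) Otherwise, for every non-empty open $\mathcal O\subseteq\mathbb R^T$, no estimator is unbiased on $\{(\xi,\mathbf Z):\xi\in\mathcal O\}$.*

Thus, if the controls fit every exogenous subsample perfectly, no other use of the data restores unbiasedness. For example, take a panel with unit fixed effects in which each error may affect all later regressors of the same unit. An exogenous set contains at most one observation per unit. No unbiased estimator exists, however many units and periods are observed.

**Corollary 1.** *An estimator of $r'\beta$ that is unbiased on some non-empty open set of $T\times K$ designs exists if and only if there is an exogenous set of size $K$. For horizon $h$, this condition is $K\le\lceil T/(h+1)\rceil$.*

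The proof of Theorem 1 starts from the observation that an unbiased estimator yields weights $w(\mathbf X)\in\mathbb R^T$ satisfying
$$\mathbf X'w(\mathbf X)=r,\qquad w_t(\mathbf X)\text{ does not depend on the rows in }N(t).\tag{1}$$
We call such weights *valid*, and show that none exist in case (ii).

For estimators $w(\mathbf X)'y$ with continuously differentiable weights, the linear feedback model with heteroskedastic errors already forces (1) locally. With bounded errors, the derivative of the bias with respect to $\alpha_l$ at zero feedback is $\sum_t\sigma_t^2\,\partial w_t/\partial x_{t+l}$, where $\sigma_t^2=\operatorname{Var}(\varepsilon_t)$. It vanishes for all variances only if each term does. For these estimators, the impossibility therefore holds within the linear feedback model.

## 3 Asymptotic theory

From now on feedback has a fixed horizon $h\ge0$. *Unbiased* means unbiased on the set $\mathcal X_0$ of designs in which any $K$ rows are linearly independent. Variances are evaluated under the following DGP.

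**Assumption *Benchmark*.** *The errors are i.i.d. $N(0,\sigma^2)$ and independent of $\mathbf X$. The regressors are jointly Gaussian with mean zero and $\mathbb E[x_tx_s']=\hat f_{s-t}\,\mathbf\Omega$. Here $\mathbf\Omega$ is any positive definite matrix, and $f$ is a fixed continuous, even and strictly positive spectral density.*

**Assumption *Aspect Ratio*.** *$K/T\to\kappa\in(0,1/H)$.*

By Corollary 1, there are no unbiased estimators for large $T$ if $\kappa>1/H$. Define the normalised variance
$$V(\hat\theta)=\frac{T\,\mathbb E[(\hat\theta-r'\beta)^2]}{\sigma^2\,r'\mathbf\Omega^{-1}r}.$$
For OLS, $V$ converges to the root $v_{\rm OLS}$ of the Marčenko–Pastur equation $\int vf/(1+\kappa vf)=1$. Feedback changes this equation as follows. Let
$$\Phi(v)=\min_{b_1,\dots,b_h\in\mathbb R}\ \int\frac{v\,\big|f-\sum_{l=1}^hb_le^{il\omega}\big|^2}{f\,(1+\kappa vf)},\tag{2}$$
and let $v^*$ solve $\Phi(v^*)=1$. Lemma 3 shows that $v^*$ exists and is unique.

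**Theorem 2** (Variance bound)**.** *Under Assumptions* Benchmark *and* Aspect Ratio*, every sequence of unbiased estimators satisfies $\liminf V(\hat\theta)\ge v^*$.*

**Theorem 3** (Attainment)**.** *Under the same assumptions, there is a sequence of unbiased estimators, linear in $y$, with $V(\hat\theta)\to v^*$. Their construction uses $f$ but not $\mathbf\Omega$, $\beta$ or $\sigma^2$.*

Using a wrong $f$ in Theorem 3 may cost precision, but it does not affect unbiasedness.

Two features of the bound stand out. First, the first-order conditions in (2) show that $v^*=v_{\rm OLS}$ if and only if
$$\int\frac{\cos(l\omega)}{1+\kappa v_{\rm OLS}f}=0\qquad\text{for }l=1,\dots,h.$$
In particular, unbiasedness is asymptotically free when the regressors are serially independent. Second, for $h\ge1$ the bound remains finite as $\kappa\uparrow1/H$ (Lemma 3). The price of unbiasedness therefore jumps from a finite value to infinity at the threshold of Corollary 1.

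The DaC estimator behaves differently. Let
$$f_H(\omega)=\frac1H\sum_{j=0}^hf\Big(\omega+\frac{2\pi j}H\Big).$$
The limiting variance $v_{\rm DaC}$ of the DaC estimator solves
$$\int\frac{vf_H}{1+H\kappa vf_H}=1,\tag{3}$$
and diverges as $\kappa\uparrow1/H$.

A small change removes the divergence. Let $n\ge h^2$ be a multiple of $H$ and put $g=\lceil\sqrt n\rceil$. Form $m=\lfloor T/(n+g)\rfloor$ blocks of $n$ consecutive periods, separated by gaps of $g$ periods. A *phase* of a block is one of its $H$ residue classes modulo $H$. Choosing one phase in each block gives an exogenous set. The *shuffled DaC estimator* $\hat\theta_n$ averages the OLS estimates of $r'\beta$ over all $H^m$ such sets. The original estimator essentially uses only the $H$ sets whose phase never changes. In practice one can average over $D$ random choices, which preserves unbiasedness and adds $O(1/D)$ to $V$.

**Theorem 4** (Shuffling)**.** *Under Assumptions* Benchmark *and* Aspect Ratio*, the normalised variance of the DaC estimator converges to $v_{\rm DaC}$. For each large $n$ and all sufficiently large $T$, the shuffled estimator is unbiased. Moreover,*
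$$\lim_{n\to\infty}\limsup_{T\to\infty}|V(\hat\theta_n)-v_{\rm S}|=0,$$
*where, with $\ell_{\rm S}=\kappa v_{\rm DaC}/(1+H\kappa v_{\rm DaC}f_H)$,*
$$\frac1{v_{\rm S}}=\frac1{v_{\rm DaC}}+\kappa\,\frac{\int f\,(Hf_H-f)\,\ell_{\rm S}^2}{\int f\,\ell_{\rm S}^2}\ \ge\ \frac1{v_{\rm DaC}}+\kappa h\min f.$$

For $f=1$ this gives $1/v_{\rm S}=(1-H\kappa)+h\kappa=1-\kappa$, so shuffling alone attains the bound.

For general $f$, the estimator of Theorem 3 also exploits the direction of feedback: the weight on $y_t$ may depend on $x_{t-1}$. It thins some blocks further and uses the freed regressors as instruments. We can control such an estimator only when the instruments receive little weight. We reach the optimal weight by extrapolation, as in the jackknife. This is possible because affine combinations of unbiased estimators are unbiased.

## 4 Numerical comparison

Let $h=1$ and let the regressors be AR(1) with coefficient $\rho$, so that $f=(1-\rho^2)/(1+\rho^2-2\rho\cos\omega)$. The equation for $v^*$ becomes
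$$\frac1v=\int\frac f{1+\kappa vf}-\Big(\int\frac{\cos\omega}{1+\kappa vf}\Big)^2\Big/\int\frac1{f(1+\kappa vf)}.$$
Theorem 4 reduces to $1/v_{\rm S}=1/v_{\rm DaC}+\kappa(1-\rho^2)/(1+\rho^2)$. Table 1 evaluates these formulas. In these examples, shuffling removes most of the avoidable loss.

**Table 1: Asymptotic variance relative to OLS, $h=1$**

| $\rho$ | $\kappa$ | DaC | Shuffled DaC | Bound |
|---|---|---|---|---|
| 0 | 0.25 | 1.50 | 1.00 | 1.00 |
| 0 | 0.40 | 3.00 | 1.00 | 1.00 |
| 0.9 | 0.25 | 1.25 | 1.07 | 1.03 |
| 0.9 | 0.40 | 2.34 | 1.23 | 1.10 |
| 0.9 | $\uparrow0.50$ | $\infty$ | 1.49 | 1.19 |

## 5 Conclusion

Strictly exogenous subsamples decide exactly when unbiased estimation under feedback is possible. Averaging over a single partition into such subsamples is inefficient, however, and equation (2) gives the best precision available. The existence result is general. The variance results concern a Gaussian benchmark with a common spectral density, and the extrapolation coefficients in Theorem 3 come from an existence argument. We have not studied variances or confidence intervals when feedback is present.

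## A Proofs

On a set of designs $\mathcal X$, the second condition in (1) means that $w_t(\mathbf X)=w_t(\mathbf X^*)$ whenever $\mathbf X,\mathbf X^*\in\mathcal X$ differ only in rows belonging to $N(t)$.

### A.1 Existence

**Lemma 1** (Reduction to valid weights)**.**

*(i) If $w$ is measurable and valid on $\mathcal X$, then $\mathbb E[w'y]=r'\beta$ under every DGP satisfying Assumption* Feedback *with $\mathbf X\in\mathcal X$ almost surely and $\mathbb E\|w\|<\infty$.*

*(ii) Let $\hat\theta$ be unbiased on $\mathcal X$, fix $\beta$, and let $\varepsilon\sim N(0,\sigma^2\mathbf I)$. For non-random $\mathbf X\in\mathcal X$, put*
$$w(\mathbf X)=\sigma^{-2}\,\mathbb E[\hat\theta(\mathbf X,\mathbf X\beta+\varepsilon)\,\varepsilon].$$
*Then $w$ is valid and $\operatorname{Var}\hat\theta(\mathbf X,\mathbf X\beta+\varepsilon)\ge\sigma^2\|w(\mathbf X)\|^2$.*

*Proof.* (i) Replacing $\varepsilon_t$ by an independent copy changes only rows in $N(t)$, and so leaves $w_t$ unchanged. Hence $w_t$ is independent of $\varepsilon_t$, and $w'y-r'\beta=\sum_tw_t\varepsilon_t$ has mean zero.

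(ii) The estimator is also integrable when the error variance is $2\sigma^2$. Thus $w$ is well defined, and we may differentiate the identity $\mathbb E\hat\theta(\mathbf X,\mathbf X\beta+\varepsilon)=r'\beta$ in $\beta$ through the Gaussian density. This gives $\mathbf X'w=r$.

Let $\mathbf X$ and $\mathbf X^*$ differ only in rows in $N(t)$. For a Borel set $A$, consider the DGP whose design is $\mathbf X$ if $\varepsilon_t\in A$ and $\mathbf X^*$ otherwise. Comparing it with the fixed design $\mathbf X^*$ gives
$$\mathbb E\big[\{\hat\theta(\mathbf X,\mathbf X\beta+\varepsilon)-\hat\theta(\mathbf X^*,\mathbf X^*\beta+\varepsilon)\}\,1\{\varepsilon_t\in A\}\big]=0.$$
The difference in braces therefore has conditional mean zero given $\varepsilon_t$, so $w_t(\mathbf X)=w_t(\mathbf X^*)$. The variance bound is Bessel's inequality. □

Let $\mathcal O\subseteq\mathbb R^T$ be a product of non-empty open intervals. For $J\subseteq\{1,\dots,T\}$, let $\mathcal F_J$ be the space of functions on $\mathcal O$ that are polynomials in $(\xi_s)_{s\notin J}$ whose coefficients are arbitrary functions of $(\xi_s)_{s\in J}$. A *complex* is a non-empty family $\Delta$ of index sets that is closed under taking subsets. Put $\mathcal F_\Delta=\sum_{J\in\Delta}\mathcal F_J$. All these spaces are closed under multiplication by polynomials.

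**Lemma 2** (Intersections)**.** *For any two complexes, $\mathcal F_\Delta\cap\mathcal F_{\Delta'}=\mathcal F_{\Delta\cap\Delta'}$.*

*Proof.* Let $\phi$ belong to the left-hand side, and let $d$ bound all degrees in its two representations. Let $E_s$ be polynomial interpolation in $\xi_s$ at $d+1$ fixed points. These operators commute, so
$$\phi=\sum_J\phi_J,\qquad\phi_J=\prod_{s\in J}(1-E_s)\prod_{s\notin J}E_s\,\phi\in\mathcal F_J.$$
If $J\notin\Delta$, then for each $J'\in\Delta$ there is an $s\in J\setminus J'$, and $1-E_s$ annihilates the summand of $\phi$ that lies in $\mathcal F_{J'}$. Hence $\phi_J=0$. The same holds if $J\notin\Delta'$. The reverse inclusion is clear. □

*Proof of Theorem 1.* In case (i), the OLS weights are supported on $I$, depend continuously on $\xi_I$ alone, and satisfy $\mathbf X'w=r$. Lemma 1(i) applies.

In case (ii), we may shrink $\mathcal O$ to a product of intervals. Call $w:\mathcal O\to\mathbb R^T$ a *solution* if
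$$\mathbf Z'w=0,\qquad\xi'w=1,\qquad w_t\in\mathcal F_{N(t)^c}\ \text{ for all }t.$$
If an unbiased estimator exists, Lemma 1(ii) provides a solution. Choose a complex $\Delta$, minimal under inclusion, such that some solution $w$ has all its entries in $\mathcal F_\Delta$.

If $\Delta=\{\emptyset\}$, then $w$ is a polynomial. The identity $\xi'w=1$ then extends to $\xi=0$, which is absurd. So $\Delta$ has a non-empty maximal element $J$. Put $\mathcal F^-=\mathcal F_{\Delta\setminus\{J\}}$. We construct a solution with entries in $\mathcal F^-$, which contradicts minimality.

Consider the subspace
$$\mathcal U=\{u\in\mathbb R^T:\ \mathbf Z'u=0,\ \ u_t=0\text{ whenever }N(t)\cap J\ne\emptyset\}.$$
If $u\in\mathcal U$ is supported in $J$, its support is exogenous, so $u=0$ by the hypothesis of case (ii). Restriction to $J^c$ is therefore injective on $\mathcal U$. Hence $\mathcal U$ has a basis $u_1,\dots,u_d$, possibly empty, and there are indices $s_1,\dots,s_d\notin J$, such that $u_{i,s_j}=1\{i=j\}$.

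Write $w=w^1+w^2$ with entries in $\mathcal F_J$ and $\mathcal F^-$, respectively. The entries of $\mathbf Z'w^1=-\mathbf Z'w^2$ lie in $\mathcal F^-$. If $N(t)\cap J\ne\emptyset$, Lemma 2 gives $w_t\in\mathcal F_\Delta\cap\mathcal F_{N(t)^c}\subseteq\mathcal F^-$, so $w_t^1\in\mathcal F^-$. Thus every linear form defining $\mathcal U$ maps $w^1$ into $\mathcal F^-$, and the projection of $w^1$ on $\mathcal U^\perp$ has entries in $\mathcal F^-$. It follows that
$$w=\sum_ia_iu_i+w^-,\qquad a_i\in\mathcal F_J,\quad w_t^-\in\mathcal F^-.$$

Put $\zeta_i=u_i'\xi$ and $\mathcal G=\sum_{J'\subsetneq J}\mathcal F_{J'}$. By Lemma 2,
$$\phi:=\sum_ia_i\zeta_i=1-\xi'w^-\in\mathcal F_J\cap\mathcal F^-=\mathcal G.$$
Elements of $\mathcal G$ are polynomials in $\xi_{s_1},\dots,\xi_{s_d}$, and $\xi_{s_i}-\zeta_i$ is a linear form in the other coordinates. Substituting $\xi_{s_i}=\zeta_i+(\xi_{s_i}-\zeta_i)$ and expanding gives
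$$\phi=\sum_i\tilde a_i\zeta_i+\phi_0,$$
where $\tilde a_i\in\mathcal G$ and $\phi_0$ does not involve $\xi_{s_1},\dots,\xi_{s_d}$. With the other coordinates held fixed, $\phi_0=\sum_i(a_i-\tilde a_i)\zeta_i$ is a polynomial identity in these $d$ variables. Evaluating it where all $\zeta_i$ vanish shows that $\phi_0=0$.

Now set $\tilde w=\sum_i\tilde a_iu_i+w^-$. Its entries lie in $\mathcal F^-$, and $\xi'\tilde w=\phi+\xi'w^-=1$. The difference $\tilde w-w$ takes values in $\mathcal U$, so $\mathbf Z'\tilde w=0$. The $t$th entry of this difference lies in $\mathcal F_J$ and is zero unless $J\subseteq N(t)^c$. Hence $\tilde w_t\in\mathcal F_{N(t)^c}$, and $\tilde w$ is the required solution. □

*Proof of Corollary 1.* OLS on an exogenous set of size $K$ is unbiased on $\mathcal X_0$. Conversely, suppose that all exogenous sets have at most $K-1$ elements. After a linear change of regressors, $r=(1,0,\dots,0)'$. Every non-empty open set of designs contains some $(\xi,\mathbf Z)$ in which any $K-1$ or fewer rows of $\mathbf Z$ are linearly independent. Theorem 1(ii) applies to this $\mathbf Z$. For horizon $h$, the largest exogenous set has $\lceil T/H\rceil$ elements. □

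### A.2 The variance bound

Assumptions *Benchmark* and *Aspect Ratio* are maintained from here on. After a linear change of regressors and a rescaling, $\mathbf\Omega=\mathbf I$ and $\|r\|=1$. The estimators constructed below are equivariant under such changes. Write $\mathbf R_n=\mathbf T_n(f)$ and
$$\mathcal K(\ell,\ell')=\frac{\int f\,\ell\,\overline{\ell'}}{\kappa\,\big(\kappa-\int f^2\,\ell\,\overline{\ell'}\big)}.$$

**Lemma 3** (Properties of $v^*$)**.**

*(i) $\Phi$ is strictly increasing, and $\Phi(v)=1$ has a root $v^*$. If $h\ge1$, the root stays bounded as $\kappa\uparrow1/H$.*

*(ii) For every $\eta>0$ there is a trigonometric polynomial $\ell$ with*
$$\hat\ell_1=\dots=\hat\ell_h=0,\qquad\int f\ell=\kappa,\qquad\int f^2|\ell|^2<\kappa,\qquad\mathcal K(\ell,\ell)<v^*+\eta.$$

*Proof.* (i) Continuity, strict monotonicity and $\Phi(0)=0$ are inherited from the factor $v/(1+\kappa vf)$. Let $b=\sum_{l=1}^hb_le^{il\omega}$. Since $f_H$ has period $2\pi/H$, we have $\int b/f_H=0$ and $\int f/f_H=1$. The Cauchy–Schwarz inequality gives
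$$1=\Big|\int\frac{f-b}{f_H}\Big|^2\le\mu\int\Big|1-\frac bf\Big|^2,\qquad\mu:=\int\frac{f^2}{f_H^2}.$$
As $f\le Hf_H$, we have $\mu\le H$, with strict inequality if $h\ge1$. The remaining claims follow from
$$\Phi(v)\ge\frac{\kappa v\min f}{1+\kappa v\min f}\cdot\frac1{\kappa\mu}.$$

(ii) Let $b$ attain the minimum in (2) at $v=v^*$, and put
$$\ell^*=\frac{\kappa v^*(f-b)}{f(1+\kappa v^*f)}.$$
The first-order conditions state that $\hat\ell^*_1=\dots=\hat\ell^*_h=0$. Hence $\int f\ell^*=\int\overline{(f-b)}\,\ell^*=\kappa\Phi(v^*)=\kappa$. Also,
$$\int f|\ell^*|^2+\kappa v^*\int f^2|\ell^*|^2=\kappa^2v^*.$$
This shows that $\int f^2|\ell^*|^2<\kappa$ and $\mathcal K(\ell^*,\ell^*)=v^*$. The Fejér means of $\ell^*$ converge uniformly and retain its zero coefficients. Take one of high degree and rescale it so that $\int f\ell=\kappa$. □

Write $\mathbf X=\mathbf R_T^{1/2}\mathbf\Xi$, where $\mathbf\Xi$ has i.i.d. standard normal entries. Let $\partial_{tk}=\partial/\partial\Xi_{tk}$ and $\partial^*_{tk}=\Xi_{tk}-\partial_{tk}$. For a $K$-vector $\lambda$ and a $T$-vector $u$ of polynomials in $\mathbf\Xi$, define
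$$(\delta\lambda)_t=\sum_k\partial^*_{tk}\lambda_k,\qquad(\operatorname{div}\lambda)_t=\sum_k\partial_{tk}\lambda_k,\qquad(\operatorname{div}^*u)_k=\sum_t\partial^*_{tk}u_t.$$
Then $\mathbf\Xi\lambda=\delta\lambda+\operatorname{div}\lambda$, and $\operatorname{div}^*$ is the adjoint of $\operatorname{div}$. Write $\|u\|_{L^2}^2=\mathbb E\|u\|^2$.

**Lemma 4** (Chaos bounds)**.** *Let the entries of $\lambda$ and $u$ lie in the $d$th Wiener chaos, and let $\mathbf M$ be a non-random $T\times T$ matrix. Then*

*(i) $\|\mathbf M\delta\lambda\|_{L^2}^2\le(\|\mathbf M\|_F^2+d\|\mathbf M\|_2^2)\,\|\lambda\|_{L^2}^2$;*

*(ii) $\|\operatorname{div}\operatorname{div}^*u-Ku\|_{L^2}\le d\|u\|_{L^2}$, and hence $\|\operatorname{div}^*u\|_{L^2}^2\le(K+d)\|u\|_{L^2}^2$.*

*Proof.* We use the facts in Appendix B.3. The commutation relation gives
$$\|\mathbf M\delta\lambda\|_{L^2}^2=\|\mathbf M\|_F^2\|\lambda\|_{L^2}^2+\sum_{k,j}\sum_{t,s}(\mathbf M'\mathbf M)_{ts}\,\mathbb E[\partial_{sj}\lambda_k\,\partial_{tk}\lambda_j].$$
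By the Cauchy–Schwarz inequality, the last sum is at most $\|\mathbf M\|_2^2\sum_{t,k,j}\mathbb E(\partial_{tk}\lambda_j)^2=d\|\mathbf M\|_2^2\|\lambda\|_{L^2}^2$.

Similarly, $(\operatorname{div}\operatorname{div}^*u-Ku)_t=\sum_{s,k}\partial^*_{sk}\partial_{tk}u_s$ lies in the $d$th chaos. The inner product of this vector with any $\tilde u$ in that chaos is
$$\sum_{t,s,k}\mathbb E[\partial_{sk}\tilde u_t\,\partial_{tk}u_s]\le d\,\|\tilde u\|_{L^2}\|u\|_{L^2}.\qquad\square$$

*Proof of Theorem 2.* Suppose that $V(\hat\theta)\le v<v^*$ along a subsequence. By Lemma 1(ii), there are valid weights with $\|w\|_{L^2}^2\le v/T$. Let $b$ attain the minimum in (2) at $v$, write $\mathbf R=\mathbf R_T$, and put
$$\mathbf B=\mathbf T_T(b),\quad\mathbf F=(\mathbf R-\mathbf B)\mathbf R^{-1/2},\quad\mathbf A=(\mathbf I+\kappa v\mathbf R)^{-1}\mathbf F,\quad\mathbf C=\kappa v\mathbf R^{1/2}\mathbf A.$$
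These matrices have bounded spectral norms, and $\mathbf F=\mathbf A+\mathbf R^{1/2}\mathbf C$. By Appendix B.1,
$$\frac{\|\mathbf A\|_F^2}T\to a_0:=\int\frac{|f-b|^2}{f(1+\kappa vf)^2},\qquad\frac{\|\mathbf C\|_F^2}K\to c_0:=\int\frac{\kappa v^2|f-b|^2}{(1+\kappa vf)^2},$$
so that
$$va_0+c_0=\Phi(v)<1.\tag{4}$$

Let $\lambda$ be any vector of polynomials, and let $p$ be the density of $\mathbf X$. By the chain rule,
$$(\mathbf R^{-1/2}\delta\lambda)_s=-\frac1p\sum_k\frac{\partial(p\lambda_k)}{\partial X_{sk}}.$$
This variable has conditional mean zero given the rows other than $s$. Since $\mathbf B_{ts}\ne0$ only for $s\in N(t)$, validity implies $\mathbb E[w'\mathbf B\mathbf R^{-1/2}\delta\lambda]=0$. Together with $w'\mathbf X=r'$, this yields
$$r'\mathbb E\lambda=\mathbb E\big[w'(\mathbf F\delta\lambda+\mathbf R^{1/2}\operatorname{div}\lambda)\big].\tag{5}$$

Define $\lambda^0=r$ and $\lambda^{i+1}=-K^{-1}\operatorname{div}^*(\mathbf C\delta\lambda^i)$. Then $\lambda^i$ lies in chaos $2i$. For each fixed $i$, Lemma 4 gives
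$$\limsup\|\lambda^i\|_{L^2}^2\le c_0^i,\qquad\|\operatorname{div}\lambda^{i+1}+\mathbf C\delta\lambda^i\|_{L^2}=O(T^{-1/2}).$$
Take $\lambda=\sum_{i=0}^d\lambda^i$, so that $\mathbb E\lambda=r$. Up to an error of order $T^{-1/2}$ in $L^2$, the vector multiplying $w$ in (5) equals
$$\sum_{i<d}\mathbf A\delta\lambda^i+\mathbf F\delta\lambda^d.$$
The summands lie in different chaoses and are therefore orthogonal. Lemma 4(i) and the Cauchy–Schwarz inequality in (5) now give
$$1\le v\Big(\frac{a_0}{1-c_0}+Cc_0^d\Big),$$
where $C$ does not depend on $d$. Letting $d\to\infty$ contradicts (4). □

### A.3 Averages of subsample estimators

We use the blocks of Section 3 and put $k_n=\kappa(n+g)$, so that $K/m\to k_n$ as $T\to\infty$. Fix $p\in(\kappa H,1]$, $\kappa_1\in(\kappa,p/H)$ and $0<\gamma_-<\gamma_+$. Two constants $\epsilon,c_1\in(0,\gamma_-)$ will be chosen below, independently of $n$. Throughout, $n$ is large, and $T$ is large given $n$.

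We use two kinds of $n\times n$ matrices $\mathbf\Gamma$.

- A *regular* matrix is symmetric and vanishes outside $I\times I$ for some phase $I$. Its $I\times I$ submatrix has eigenvalues in $[\gamma_-,\gamma_+]$.
- A *small* matrix has $\|\mathbf\Gamma\|_2\le\epsilon$. Whenever its row $t$ is non-zero, its rows and columns $t+1,\dots,t+h$ are zero.

Regular matrices also have the last property. A *scheme* $\pi$ is a finitely supported distribution on matrices of these two kinds. It must give probability at least $p$ to the regular ones and satisfy
$$\operatorname{tr}(\mathbf L_\pi\mathbf R_n)=k_n,\qquad\text{where }\ \mathbf L_\pi:=\mathbb E_\pi\big[\mathbf\Gamma(\mathbf I+\mathbf R_n\mathbf\Gamma)^{-1}\big].\tag{6}$$

Draw $\mathbf\Gamma_1,\dots,\mathbf\Gamma_m$ from $\pi$, independently of each other and of the data. Let $\mathbf W$ be the $T\times T$ matrix with $\mathbf\Gamma_j$ in the diagonal position of block $j$ and zeros elsewhere. Let $S$ be the union of the phases used by the regular draws. Let $P\supseteq S$ index the non-zero rows and columns of $\mathbf W$. Define
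$$w=\mathbf W\mathbf X(\mathbf X'\mathbf W\mathbf X)^{-1}r,\tag{7}$$
subject to two safeguards. If $|S|<\kappa_1T$, use instead the OLS weights for the union of the first phases of all blocks. If $|S|\ge\kappa_1T$ but
$$\tfrac12\mathbf X'(\mathbf W+\mathbf W')\mathbf X\succeq c_1\mathbf X_P'\mathbf X_P\tag{8}$$
fails, use the OLS weights for $S$. Finally, let $w_\pi=\mathbb E[w\mid\mathbf X]$, which is a finite average.

**Lemma 5** (Validity and moments)**.** *The estimator $w_\pi'y$ is unbiased. Every moment of $\sqrt T\|w\|$ is bounded as $T\to\infty$, by a constant that does not depend on $n$.*

*Proof.* Fix the draws and suppose that $|S|\ge\kappa_1T$. Then $w$ is a function of $\mathbf X_P$, and $w_t\ne0$ requires $N(t)\cap P=\emptyset$. Also $\mathbf X'w=r$, so $w$ is valid. Under (8), the vector $a=(\mathbf X'\mathbf W\mathbf X)^{-1}r$ exists and satisfies
$$c_1\|\mathbf X_Pa\|^2\le a'r\le\|\mathbf X_Pa\|\,\{r'(\mathbf X_P'\mathbf X_P)^{-1}r\}^{1/2}.$$
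Hence $\|w\|^2\le Cr'(\mathbf X_S'\mathbf X_S)^{-1}r$, whether or not (8) holds. If $|S|<\kappa_1T$, validity and the same bound hold with the fallback subsample in place of $S$.

The bound is continuous on $\mathcal X_0$, and averages of valid weights are valid, so Lemma 1(i) applies. Moreover, $\mathbf X_S'\mathbf X_S$ dominates $\min f$ times a standard Wishart matrix with $|S|$ degrees of freedom. The moment bounds follow from Appendix B.2. □

The notation $\sim$ in the next lemma is defined in Appendix B.1.

**Lemma 6** (Covariance of two averages)**.** *For sufficiently small $\epsilon$ and $c_1$, the following holds. Let $\pi_n$ and $\tilde\pi_n$ be schemes with $\mathbf L_{\pi_n}\sim\ell$ and $\mathbf L_{\tilde\pi_n}\sim\tilde\ell$, where $\ell$ and $\tilde\ell$ are continuous, $\int f^2|\ell|^2<\kappa$ and $\int f^2|\tilde\ell|^2<\kappa$. Then*
$$\lim_{n\to\infty}\limsup_{T\to\infty}\big|T\,\mathbb E[w_{\tilde\pi_n}'w_{\pi_n}]-\mathcal K(\ell,\tilde\ell)\big|=0.$$

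*Proof.* Use independent draws for the two schemes, and mark the objects of the second with a tilde. The expectation of interest is $\mathbb E[\tilde w'w]$. Delete the rows in the gaps, which play no role. The proof has three steps.

*Step 1: reduction to independent blocks.* By Hoeffding's inequality and Appendix B.2, outside an event whose probability is exponentially small in $T$,
$$|S|\ge\kappa_1T,\qquad\|\mathbf X\|_2^2\le CT,\qquad\mathbf X_S'\mathbf X_S\succeq cT\,\mathbf I.$$
Here $c$ and $C$ do not depend on $n$. For small $\epsilon$ and $c_1$, it follows that the symmetric part of $\mathbf X'\mathbf W\mathbf X$ is at least $c_2T\,\mathbf I$ for a constant $c_2>0$, and that neither safeguard applies. The same lower bound holds with any one block deleted. These statements and Lemma 5 use only that the temporal covariance matrix has eigenvalues in $[\min f,\max f]$. All variables below have polynomially bounded moments, so the exceptional events are negligible.

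Let $e_n$ be the uniform distance between $f$ and its Fejér mean of degree $g$, so that $e_n\to0$. The Toeplitz matrix of that mean has no entries linking different blocks. The temporal covariance matrix of the retained rows is therefore within $2e_n$ of $\mathbf I_m\otimes\mathbf R_n$ in spectral norm, and their square roots are within $Ce_n$.

Generate both designs from the same standard Gaussian matrix. Outside the exceptional events, they differ by at most $Ce_n\sqrt T$ in spectral norm, and their weights (7) differ by at most $Ce_n/\sqrt T$. Hence $T\,\mathbb E[\tilde w'w]$ changes by at most $Ce_n+o(1)$. We may thus assume that the $n\times K$ blocks $\mathbf X_1,\dots,\mathbf X_m$ are independent, with i.i.d. $N(0,\mathbf R_n)$ columns.

*Step 2: leaving out a block.* Fix $n$ and write $\mathbf R=\mathbf R_n$. We write $O_*(a_T)$ for a term whose norm, divided by $a_T$, has bounded moments of all orders, and $o_*(a_T)$ if these moments tend to zero. By exchangeability, all bounds are uniform over blocks.

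Let $\mathbf G=(\mathbf X'\mathbf W\mathbf X)^{-1}$, and let $\mathbf G_j$ be the same inverse without block $j$. Set each to zero unless the symmetric part of the matrix being inverted is at least $c_2T\,\mathbf I$. Both then have spectral norm at most $1/(c_2T)$, and $\mathbf G_j$ is independent of $(\mathbf X_j,\mathbf\Gamma_j)$. Also, $\tau:=\operatorname{tr}\mathbf G$ lies in $[0,C_1]$ with $C_1=\max\{1,1/c_2\}$.

Outside the exceptional events,
$$\mathbf G_j-\mathbf G=\mathbf G_j\mathbf X_j'\mathbf\Gamma_j\mathbf X_j\mathbf G.\tag{9}$$
This difference has rank at most $n$, so $\operatorname{tr}\mathbf G_j=\tau+O_*(T^{-1})$. Since $\|\mathbf G_j\|_F\le CT^{-1/2}$, the moment bounds for Gaussian quadratic forms give
$$\mathbf X_j\mathbf G_j\mathbf X_j'=\tau\mathbf R+O_*(T^{-1/2}).$$
The matrix $\mathbf I+\tau\mathbf R\mathbf\Gamma_j$ has a bounded inverse, because $\mathbf\Gamma_j$ is either positive semidefinite or small. Multiplying (9) by $\mathbf X_j$ on the left and rearranging gives
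$$\mathbf X_j\mathbf G=(\mathbf I+\tau\mathbf R\mathbf\Gamma_j)^{-1}\mathbf X_j\mathbf G_j+\mathbf E_j\mathbf X_j\mathbf G,\qquad\mathbf E_j=O_*(T^{-1/2}).\tag{10}$$

Insert (10) in the identity $K=\sum_j\operatorname{tr}(\mathbf\Gamma_j\mathbf X_j\mathbf G\mathbf X_j')$ and divide by $m$. We have $\mathbf X_j\mathbf G\mathbf X_j'=O_*(1)$, and the empirical frequencies of the finitely many values of $\mathbf\Gamma_j$ converge. Therefore $\psi(\tau)\to k_n$ in probability, where
$$\psi(z)=\mathbb E_{\pi_n}\operatorname{tr}\big[z\mathbf R\mathbf\Gamma(\mathbf I+z\mathbf R\mathbf\Gamma)^{-1}\big].$$
For regular $\mathbf\Gamma$, the matrix $\mathbf R\mathbf\Gamma$ has $n/H$ eigenvalues in $[c,C]$, and its other eigenvalues are zero. Hence $\psi'\ge(c-C\epsilon)n>0$ on $[0,C_1]$ for small $\epsilon$. As $\psi(1)=k_n$ by (6), we conclude that $\tau=1+o_*(1)$.

Put $a_j=\mathbf G_jr$ and $\mathbf L_j=\mathbf\Gamma_j(\mathbf I+\mathbf R\mathbf\Gamma_j)^{-1}$, so that $(\mathbf I+\mathbf R\mathbf\Gamma_j)^{-1}=\mathbf I-\mathbf R\mathbf L_j$. By independence, $\mathbf X_ja_j=O_*(T^{-1})$. Inserting the crude bound $\mathbf X_j\mathbf Gr=O_*(T^{-1/2})$ on the right of (10) improves it to $O_*(T^{-1})$. A second use of (10) then gives
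$$\mathbf X_j\mathbf Gr=(\mathbf I-\mathbf R\mathbf L_j)\mathbf X_ja_j+o_*(T^{-1}),\qquad w_{(j)}=\mathbf L_j\mathbf X_ja_j+o_*(T^{-1}),\tag{11}$$
where $w_{(j)}$ is the part of $w$ in block $j$.

*Step 3: the covariance.* Write $\mathbf L=\mathbf L_{\pi_n}$, $\tilde{\mathbf L}=\mathbf L_{\tilde\pi_n}$ and $\chi=\mathbb E[\tilde a_j'a_j]$. The four objects $\mathbf X_j$, $\mathbf L_j$, $\tilde{\mathbf L}_j$ and $(a_j,\tilde a_j)$ are independent. Hence (11) and (6) yield
$$\mathbb E[\tilde w'w]=m\chi\operatorname{tr}(\tilde{\mathbf L}'\mathbf L\mathbf R)+o(T^{-1}),$$
$$\mathbb E[\tilde w'\mathbf X\mathbf Gr]=m\chi\{k_n-\operatorname{tr}(\tilde{\mathbf L}'\mathbf R\mathbf L\mathbf R)\}+o(T^{-1}).$$
Since $\tilde w'\mathbf X=r'$, the second expectation equals $\mathbb E[r'\mathbf Gr]$. By rotational invariance, this is $\mathbb E[\tau]/K=(1+o(1))/(\kappa T)$. For large $n$, the term in braces is positive by Appendix B.1 and the hypotheses on $\ell$ and $\tilde\ell$. Eliminating $\chi$ gives
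$$T\,\mathbb E[\tilde w'w]\to\frac{\operatorname{tr}(\tilde{\mathbf L}'\mathbf L\mathbf R)}{\kappa\{k_n-\operatorname{tr}(\tilde{\mathbf L}'\mathbf R\mathbf L\mathbf R)\}}.$$
As $n\to\infty$, we have $k_n/n\to\kappa$, and the right-hand side converges to $\mathcal K(\ell,\tilde\ell)$. □

### A.4 Attainment and shuffling

The matrix $\mathbf T_n(f_H)$ is obtained from $\mathbf R_n$ by setting to zero the entries that link different phases. Both proofs below use this fact.

*Proof of Theorem 3.* Fix $\eta>0$ and $p\in(\kappa H,1)$. Let $\ell$ be the polynomial of Lemma 3(ii), and let $q$ be its degree. Put
$$\ell_s=(1-s)\,\kappa/f_H+s\,\ell,\qquad0\le s\le1.$$
The proof of Lemma 3 shows that $\int f^2\ell_0^2\le\kappa^2H<\kappa$. By convexity,
$$\max_{0\le s\le1}\int f^2|\ell_s|^2<\kappa.\tag{12}$$

We first realise $\ell_s$ by a scheme when $s$ is small. Let $\mathbf L^1$ be $\mathbf T_n(\ell)$ rescaled so that $\operatorname{tr}(\mathbf L^1\mathbf R_n)=k_n$. The scale factor tends to one. Draw a matrix $\mathbf L$ as follows.

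- With probability $p$, choose a phase $I$ uniformly. Let $\mathbf L$ be $\gamma$ times the inverse of the $I\times I$ submatrix of $\mathbf R_n$, padded with zeros, where $\gamma=(1-s)Hk_n/(pn)$.
- With probability $1-p$, choose a residue class modulo $q+H$ uniformly. Keep the rows of $\mathbf L^1$ in that class, set the others to zero, and multiply by $s(q+H)/(1-p)$.

Put
$$\mathbf\Gamma=\mathbf L(\mathbf I-\mathbf R_n\mathbf L)^{-1}=(\mathbf I-\mathbf L\mathbf R_n)^{-1}\mathbf L.$$
Then $\mathbf\Gamma(\mathbf I+\mathbf R_n\mathbf\Gamma)^{-1}=\mathbf L$, and $\mathbf\Gamma$ inherits the zero rows and columns of $\mathbf L$.

In the first case, $\mathbf\Gamma=\mathbf L/(1-\gamma)$. For $s\le1/2$ and large $n$, the number $\gamma$ stays in a compact subset of $(0,1)$. So $\mathbf\Gamma$ is regular, with $\gamma_\pm$ independent of $s$ and $n$. These constants determine $\epsilon$.

In the second case, $\|\mathbf\Gamma\|_2\le\epsilon$ whenever $s\le s_0$, for some $s_0\in(0,1/2]$ independent of $n$. A retained row $t$ is zero in columns $t+1,\dots,t+h$, because $\hat\ell_1=\dots=\hat\ell_h=0$. The other retained rows are at distance at least $q+H$ from $t$, and so do not reach these columns. Thus $\mathbf\Gamma$ is small.

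For $s\le s_0$, the law $\pi_n(s)$ of $\mathbf\Gamma$ satisfies
$$\mathbf L_{\pi_n(s)}=(1-s)\frac{k_n}n\mathbf T_n(f_H)^{-1}+s\mathbf L^1\sim\ell_s.$$
Condition (6) holds because $\operatorname{tr}(\mathbf T_n(f_H)^{-1}\mathbf R_n)=n$. Hence $\pi_n(s)$ is a scheme.

We now extrapolate to $s=1$. Let $\mathcal H$ be the real Hilbert space of square-integrable periodic functions with real Fourier coefficients. In the direct sum of its tensor powers, define
$$\Psi(s)=\frac1\kappa\bigoplus_{i\ge0}\big(\sqrt f\,\ell_s\big)\otimes\big(f\ell_s/\sqrt\kappa\big)^{\otimes i}.$$
Summing a geometric series gives $\langle\Psi(s),\Psi(s')\rangle=\mathcal K(\ell_s,\ell_{s'})$. Each summand is a polynomial in $s$. By (12), the series converges uniformly on a complex neighbourhood of $[0,1]$, so $\Psi$ is analytic there.

Consequently, any vector orthogonal to $\Psi(s)-\Psi(0)$ for all $s\in[0,s_0]$ is also orthogonal to $\Psi(1)-\Psi(0)$. This means that $\Psi(1)$ lies in the closed affine hull of $\{\Psi(s):0\le s\le s_0\}$. Since $\|\Psi(1)\|^2<v^*+\eta$, there are finitely many $s_i\in[0,s_0]$ and real numbers $\nu_i$ with
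$$\sum_i\nu_i=1,\qquad\sum_{i,j}\nu_i\nu_j\,\mathcal K(\ell_{s_i},\ell_{s_j})<v^*+\eta.$$

The estimator $\sum_i\nu_i\,w_{\pi_n(s_i)}'y$ is unbiased by Lemma 5. By Lemma 6, it has $\limsup_TV<v^*+\eta$ for a sufficiently large fixed $n$. Letting $\eta$ decrease to zero slowly enough with $T$ gives a sequence with $\limsup V\le v^*$. Theorem 2 supplies the matching lower bound. □

*Proof of Theorem 4.* Consider first $h=0$. Then OLS is unbiased, and its weights have the smallest norm among all solutions of $\mathbf X'w=r$. Theorems 2 and 3 therefore recover the classical limit $v_{\rm OLS}$.

For general $h$, apply this limit to each of the $H$ equally spaced subsamples. Their spectral density is $f_H(\omega/H)$, and their aspect ratio tends to $H\kappa$. At the benchmark, the subsample estimators are uncorrelated. Averaging them gives (3).

For the shuffled estimator, take $p=1$. Let $\mathbf\Gamma$ be $\tau_n$ times the coordinate projection on a uniformly chosen phase. Then
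$$\mathbf L_\pi=\frac{\tau_n}H\big(\mathbf I+\tau_n\mathbf T_n(f_H)\big)^{-1}.$$
As $\tau_n$ ranges over $(0,\infty)$, $\operatorname{tr}(\mathbf L_\pi\mathbf R_n)$ increases from $0$ to $n/H$, which exceeds $k_n$ for large $n$. Condition (6) thus determines $\tau_n$. By Appendix B.1 and (3), $\tau_n\to H\kappa v_{\rm DaC}$, so $\mathbf L_\pi\sim\ell_{\rm S}$. Neither safeguard is ever used, and $w_\pi'y=\hat\theta_n$. Unbiasedness follows from Lemma 5.

By (3), $\int f_H(1+H\kappa v_{\rm DaC}f_H)\ell_{\rm S}^2=\kappa^2v_{\rm DaC}$. As $\ell_{\rm S}$ and $f_H$ have period $2\pi/H$, the leading factor $f_H$ may be replaced by $f$. Rearranging,
$$\kappa-\int f^2\ell_{\rm S}^2=\frac{\int f\ell_{\rm S}^2}{\kappa v_{\rm DaC}}+\int f(Hf_H-f)\,\ell_{\rm S}^2>0.$$
Lemma 6 now gives the stated limit with $v_{\rm S}=\mathcal K(\ell_{\rm S},\ell_{\rm S})$. The final inequality follows from $Hf_H-f\ge h\min f$. □

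## B Standard facts

### B.1 Toeplitz matrices

For continuous $a$, we have $\|\mathbf T_n(a)\|_2\le\max|a|$. If $a$ is real, the eigenvalues of $\mathbf T_n(a)$ lie in $[\min a,\max a]$.

Write $\mathbf A_n\sim a$ if $\|\mathbf A_n\|_2$ is bounded and $\|\mathbf A_n-\mathbf T_n(a)\|_F^2=o(n)$. If $\mathbf A_n\sim a$ and $\mathbf B_n\sim b$ with $a$ and $b$ continuous, then
$$\mathbf A_n'\sim\bar a,\qquad\mathbf A_n\mathbf B_n\sim ab,\qquad n^{-1}\operatorname{tr}\mathbf A_n\to\int a.$$
If $a$ is real and $\varphi$ is continuous on its range, then $\varphi(\mathbf T_n(a))\sim\varphi\circ a$. See Gray (2006). The last statement follows from the product rule by polynomial approximation.

### B.2 Gaussian matrices

Let $\mathbf\Xi$ be a $d\times K$ standard Gaussian matrix with $d\ge K$. With probability at least $1-2e^{-z^2/2}$, all its singular values lie within $\sqrt K+z$ of $\sqrt d$ (Davidson and Szarek 2001). For a unit vector $r$, the reciprocal of $r'(\mathbf\Xi'\mathbf\Xi)^{-1}r$ has the $\chi^2_{d-K+1}$ distribution. For a standard Gaussian vector $z$ and a fixed matrix $\mathbf M$, the $L^q$ norm of $z'\mathbf Mz-\operatorname{tr}\mathbf M$ is at most $C_q\|\mathbf M\|_F$.

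### B.3 Wiener chaos

The $d$th chaos is the span of the products of Hermite polynomials in the entries of $\mathbf\Xi$ that have total degree $d$. Different chaoses are orthogonal. The operator $\partial_{tk}$ lowers the order by one, and its adjoint $\partial_{tk}^*$ raises it by one. They satisfy
$$\partial_{tk}\partial^*_{sj}=\partial^*_{sj}\partial_{tk}+1\{(t,k)=(s,j)\}.$$
For $\phi$ in the $d$th chaos, $\sum_{t,k}\mathbb E(\partial_{tk}\phi)^2=d\,\mathbb E\phi^2$. See Janson (1997).
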